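\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rind}{\mathcal{R}^{\mathrm{ind}}}
\newcommand{\Rpair}{\mathcal{R}^{\mathrm{pair}}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\dv}{\operatorname{div}}

\title[Statistical guarantees in KL for Diffusion Flow Matching]{Statistical guarantees in KL for Diffusion Flow Matching: the price of the base and of the coupling}
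\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diffusion Flow Matching extends score-based generative models by letting the user choose the base distribution and its coupling with the target. Its convergence theory assumes that a drift has been learned with a small $\mathrm L^2$ error. We determine how small this error can be made from $n$ samples, without early stopping and for an arbitrary class of targets supported in a ball. With the independent coupling and a light-tailed base, the minimax error is within a constant factor of the minimax Kullback-Leibler risk of estimating the target. This fails for every base that has no exponential moment. With a Student base, the usual training procedure can converge polynomially more slowly than maximum likelihood. An arbitrary unknown coupling adds a term of exact order $n^{-2/d}$ in dimension $d\ge3$, however smooth the marginals are. We also prove fast-rate oracle inequalities for finite classes of networks, with no condition on any score.
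\end{abstract}

\maketitle

\section{Introduction}

A generative model turns a finite dataset into a procedure for drawing new samples. Many successful models do so by learning the drift of a stochastic differential equation (SDE) that carries a base distribution $\mu$ to the target distribution $\nu$. Their accuracy depends on how well the SDE is simulated and on how well its drift can be estimated from the data.

For score-based generative models (SGMs), the second question is governed by an identity. With the appropriate weight, the time integral of the squared distance between the scores of two noised distributions equals their Kullback-Leibler (KL) divergence \cite{song}. Learning the drift of an SGM is therefore the same statistical problem as estimating the target in KL.

Flow matching and bridge matching \cite{albergo,lipman,liu,shi} offer two further choices. The base need not be Gaussian, and it may be joined to the target by any coupling $\pi$, such as the law of a degraded image and its clean version. In Diffusion Flow Matching (DFM), the two endpoints are connected by a Brownian bridge, and one learns the drift of the Markovian projection of the resulting process. Gentiloni Silveri, Conforti and Durmus \cite{gcd24,gcd26} bounded the KL error of DFM by the $\mathrm L^2$ error of the learned drift plus a discretization term. Both papers leave the statistical analysis open.

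Two difficulties arise. The interpolating process is not Markov, so the identity with the KL divergence is lost. Moreover, without early stopping the regression target is not square integrable in time, so the usual theory of least squares does not apply. It is thus unclear whether the two choices offered by DFM have a statistical price. We show that both can have one, and we identify when.

\paragraph{Our contribution.}
We first prove that the Markovian projection is Lipschitz in KL (Theorem~\ref{thm:stab}). We deduce that the usual training procedure over a finite class $\cF$ of drifts converges at the rate $\log|\cF|/n$ of maximum likelihood. An aggregated drift satisfies a KL oracle inequality with leading constant one (Theorem~\ref{thm:oracle}).

Our two main results compare drift estimation with estimation of the target, for every class of targets at once. Theorem~\ref{thm:base} concerns the base. The two problems are equivalent on some ball if and only if $\mu$ has an exponential moment. Theorem~\ref{thm:coupling} concerns the coupling. If it is unknown and arbitrary, the price is an additive term of order $n^{-2/k}$, where $k>2$ is the dimension of the supports, and this term is unavoidable even when both marginals are known.

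\paragraph{Notation.}
We write $\B(x,r)$ for a closed Euclidean ball and $\B_r=\B(0,r)$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $\Hel^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$. For a density $p$ and a vector field $F$, we set $\|F\|_p^2=\int|F|^2p$. The letter $\xi$ denotes a standard Gaussian vector, independent of everything else. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend neither on $n$ nor on time.

\section{Diffusion Flow Matching}

Throughout, $\mu$ has a finite second moment and $\nu$ has compact support in $\R^d$.

\subsection{The interpolated process}
Given $\pi\in\Pi(\mu,\nu)$, draw $(X_0,X_1)\sim\pi$ and join the two points by a Brownian bridge with diffusion coefficient $\sqrt2$. At a fixed time,
\[
X_t=(1-t)X_0+tX_1+\sqrt{2t(1-t)}\,\xi .
\]
Let $G_t(x|x_0,x_1)$ be the Gaussian density of $X_t$ given the endpoints, and let $p_t^\pi=\int G_t\,\dd\pi$. Put $m_t^{i,\pi}(x)=\E[X_i|X_t=x]$ for $i=0,1$. The forward and backward drifts are
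\[
\beta_t^\pi(x)=\frac{m^{1,\pi}_t(x)-x}{1-t},\qquad \alpha_t^\pi(x)=\frac{m_t^{0,\pi}(x)-x}{t}.
\]
These functions are smooth on $(0,1)\times\R^d$. Differentiating $G_t$ and integrating against $\pi$ gives
\begin{equation}\label{eq:fp}
\alpha^\pi+\beta^\pi=2\nabla\log p^\pi,\qquad -\partial_tp^\pi=\Delta p^\pi-\dv(\alpha^\pi p^\pi).
\end{equation}

\subsection{Markovian projection and the generative model}
A Borel map $s:[0,1)\times\R^d\to\R^d$ is called a \emph{drift} if $|s_t(x)|/(1+|x|)$ is bounded on $[0,T]\times\R^d$ for each $T<1$. The SDE
\[
\dd Y_t=s_t(Y_t)\,\dd t+\sqrt2\,\dd W_t,\qquad Y_0\sim\mu,
\]
then has a unique law $\Q_\mu^s$ on $\mathrm C([0,1),\R^d)$. The generated distribution $\nu^s$ is the law of $\lim_{t\to1}Y_t$, which we set to $0$ when the limit does not exist. The measure $\Q_\mu^{\beta^\pi}$ is the Markovian projection of the interpolant, and it generates $\nu$. The error of a drift $s$ is
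\[
\cE_\pi(s)=\frac14\int_0^1\|s_t-\beta_t^\pi\|^2_{p_t^\pi}\,\dd t,
\]
and $\cE^T_\pi(s)$ denotes the same integral over $[0,T]$. Up to the factor $1/4$, this is the continuous-time form of the quantity assumed to be small in \cite[H3]{gcd24}. By Lemma~\ref{lem:gir} below,
\begin{equation}\label{eq:gir}
\KL(\nu|\nu^s)\le\cE_\pi(s).
\end{equation}

We call $x+(1-t)s_t(x)$ the \emph{denoiser} of $s$. If $\nu$ is supported in $\B_R$, projecting the denoiser onto $\B_R$ turns any Borel map into a drift and does not increase the error. We call this operation \emph{clipping}.

\subsection{Training}
We observe independent data $Z_1,\dots,Z_n$ with law $\rho$, in one of two settings.
\begin{itemize}
\item In the \emph{paired setting}, $\rho=\pi$ and a datum is a pair $z=(x_0,x_1)$.
\item In the \emph{independent setting}, $\mu$ is known, $\pi=\mu\otimes\nu$, $\rho=\nu$ and $z=x_1$.
\end{itemize}
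Let $\E_z$ denote expectation for the interpolant given the datum $z$. The DFM loss up to time $T<1$ and its empirical mean are
\[
\ell_s^T(z)=\frac14\int_0^T\E_z\Big|s_t(X_t)-\frac{X_1-X_t}{1-t}\Big|^2\dd t,\qquad L_n^T(s)=\frac1n\sum_{i=1}^n\ell_s^T(Z_i).
\]
Since $\beta^\pi$ is a conditional expectation,
\begin{equation}\label{eq:pyth}
\int(\ell_s^T-\ell^T_{\beta^\pi})\,\dd\rho=\cE_\pi^T(s).
\end{equation}

The loss usually diverges as $T\to1$, but only its differences matter. We call $\hat s\in\cF$ an \emph{empirical risk minimizer} if $\limsup_{T\to1}[L_n^T(\hat s)-L_n^T(s)]\le0$ for all $s\in\cF$. We say that $\cF$ has \emph{linear growth} if $|s_t(x)|/(1+|x|)$ is bounded on $[0,1)\times\R^d$ for each $s\in\cF$, as it is for ReLU networks. In that case the differences converge, because the regression target has $\mathrm L^2$ norm $O((1-t)^{-1/2})$. A finite class with linear growth therefore always has a minimizer.

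\section{Main results}

\subsection{Statistical bounds}
Our positive results hold under either of the following assumptions. Each one defines a constant $\kappa$.

\begin{assumption}\label{H1}
We are in the paired setting and $\pi$ is supported in $\B_{R_0}\times\B_{R_1}$. We set $\kappa=1+R_0R_1$.
\end{assumption}

\begin{assumption}\label{H2}
We are in the independent setting, $\nu$ is supported in $\B_{R_1}$, and
\[
\kappa=\frac52+\frac32\log\int e^{2R_1|x|}\,\dd\mu(x)<\infty .
\]
\end{assumption}

Neither assumption requires a density, and H\ref{H1} allows deterministic couplings. Our first result replaces the identity available for SGMs.

\begin{theorem}\label{thm:stab}
Let $\pi$ and $\pi'$ both satisfy H\ref{H1}, or both satisfy H\ref{H2} with the same base. Then
\[
\cE_{\pi'}(\beta^\pi)\le\kappa\,\KL(\pi'|\pi).
\]
\end{theorem}

It leads to the following guarantees for training.

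\begin{theorem}\label{thm:oracle}
Assume H\ref{H1} or H\ref{H2}, and let $\cF$ be a finite class of drifts.
\begin{enumerate}
\item[(i)] Every empirical risk minimizer $\hat s$ satisfies
\[
\E\,\Hel^2(\nu,\nu^{\hat s})\le\min_{s\in\cF}\cE_\pi(s)+\frac{2(\kappa+1)\log|\cF|}{n}.
\]
\item[(ii)] If $\cF$ has linear growth, there is an estimator $\bar s$, not necessarily in $\cF$, such that
\[
\E\,\KL(\nu|\nu^{\bar s})\le\E\,\cE_\pi(\bar s)\le\min_{s\in\cF}\cE_\pi(s)+\frac{\kappa\log|\cF|}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For networks with $P$ parameters stored on $b$ bits each, $\log|\cF|\le Pb$. The bounds involve neither the magnitude of the networks nor their Lipschitz constants. The dimension enters the estimation term only through $\kappa$ and $|\cF|$.
\end{remark}

We now turn to optimal rates. For a class $\cN$ of targets, define
\begin{gather*}
\cK_n(\cN)=\inf_{\hat\nu}\sup_{\nu\in\cN}\E\,\KL(\nu|\hat\nu),\qquad
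\Rind_n(\mu,\cN)=\inf_{\hat s}\sup_{\nu\in\cN}\E\,\cE_{\mu\otimes\nu}(\hat s),\\
\Rpair_n(\mu,\cN)=\inf_{\hat s}\sup_{\nu\in\cN}\ \sup_{\pi\in\Pi(\mu,\nu)}\E\,\cE_{\pi}(\hat s).
\end{gather*}
The first two infima run over all estimators based on $n$ samples of $\nu$. The third runs over all estimators based on $n$ samples of $\pi$.

\begin{theorem}[The price of the base]\label{thm:base}
Fix a base $\mu$ and a radius $R_1>0$.
\begin{enumerate}
\item[(i)] Suppose that the constant $\kappa$ of H\ref{H2} is finite. Then, for every class $\cN$ of distributions on $\B_{R_1}$ and every $n$,
\[
\cK_n(\cN)\le\Rind_n(\mu,\cN)\le\kappa\,\cK_n(\cN).
\]
\item[(ii)] Suppose that $\int e^{\lambda|x|}\dd\mu=\infty$ for all $\lambda>0$. There are $x_\star\in\B_{R_1}$ and numbers $\gamma_n\in(0,1)$ with $\sup_nn\gamma_n=\infty$ such that the class $\cN_\star$ of distributions on $\{0,x_\star\}$ satisfies, for all $n\ge2$,
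\[
\cK_n(\cN_\star)\le1/n,\qquad\Rind_n(\mu,\cN_\star)\ge\gamma_n .
\]
Moreover, for each $n\ge2$ there are $\nu\in\cN_\star$ and a class of two drifts, one of them $\beta^{\mu\otimes\nu}$, for which the empirical risk minimizer has $\Hel^2(\nu,\nu^{\hat s})\ge\gamma_n$ with probability at least $1/4$.
\item[(iii)] If $\mu$ has a density comparable to $(1+|x|)^{-d-a}$ with $a>2$, then (ii) holds with $\gamma_n\gtrsim n^{-1+2/(2a+d)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) covers Student bases, including those that satisfy the eighth-moment conditions of \cite{gcd24}. Maximum likelihood between two distributions, one of which is the true one, has squared Hellinger risk $O(1/n)$. So the loss of efficiency affects the generated distribution as well as the drift. The examples have atomic targets, and the loss comes from times close to $1$.
\end{remark}

\begin{remark}\label{rem:sharp}
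For a base supported in $\B_{R_0}$, part (i) also holds with $\kappa=1+R_0R_1$. This factor is optimal up to a universal constant, both there and in Theorem~\ref{thm:stab}. See Section~\ref{sec:base}.
\end{remark}

To describe the price of the coupling, we set, for $k>0$ and $n\ge2$,
\[
r_k(n)=\begin{cases}1/n,&k<2,\\ (\log n)/n,&k=2,\\ n^{-2/k},&k>2.\end{cases}
\]

\begin{assumption}\label{H3}
The supports of $\mu$ and of each $\nu\in\cN$ lie in $\B_R$. For every $r\le1$, each of them can be covered by at most $Ar^{-k}$ balls of radius $r$.
\end{assumption}

The covering condition always holds with $k=d$.

\begin{theorem}[The price of the coupling]\label{thm:coupling}
Assume H\ref{H3}.
\begin{enumerate}
\item[(i)] There is $C=C(d,R,A,k)$ such that, for all $n\ge2$,
\[
\cK_n(\cN)\le\Rpair_n(\mu,\cN)\le\cK_n(\cN)+C\,r_k(n).
\]
The estimator giving the upper bound does not use knowledge of $\mu$.
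\item[(ii)] Suppose also that $\mu(\B(x,r))\le Ar^k$ for all $x$ and $r$, and that $\cN$ contains a distribution that is not a Dirac mass. Then, as $n\to\infty$,
\[
\Rpair_n(\mu,\cN)\asymp\cK_n(\cN)+r_k(n).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $d\ge3$, let $\mu$ be uniform on the unit cube, and let $\cN$ be a ball of $\gamma$-H\"older densities on the cube that are bounded away from zero. Then $\cK_n(\cN)\asymp n^{-2\gamma/(2\gamma+d)}$ \cite{yang}, so
\[
\Rind_n\asymp n^{-2\gamma/(2\gamma+d)},\qquad\Rpair_n\asymp n^{-2\gamma/(2\gamma+d)}+n^{-2/d}.
\]
If $\gamma<d/(d-2)$, then $\Rpair_n/\cK_n\to1$. The coupling is then free, even at the level of the leading constant, although it is an arbitrary measure in dimension $2d$. If $\gamma>d/(d-2)$, the coupling determines the rate. In that regime no bound that passes through \eqref{eq:gir} can give the optimal rate for the target uniformly over couplings.
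\end{remark}

Finally, the integrated error $\cE_\pi$ also controls an implementable sampler. Let $N\ge4$ be even, $h=1/N$, and $U$ uniform on $(0,1)$. Consider the grid $t_0=0$, $t_j=(j-U)h$ for $1\le j\le N$, and $t_{N+1}=1$. Let $\nu^{s,h}$ be the output law of the Euler--Maruyama scheme on this grid, started from $\mu$, with drift $0$ on the first step and $s$ afterwards.

\begin{proposition}\label{prop:euler}
Assume H\ref{H1} with $R_0,R_1\le R$, and suppose that $\nu$ has finite Fisher information $I(\nu)$. For a universal constant $C$ and every drift $s$,
\[
\KL(\nu|\nu^{s,h})\le\cE_\pi(s)+Ch\,\big(R^4+d+I(\nu)\big).
\]
\end{proposition}

With $s=\bar s$ from Theorem~\ref{thm:oracle}, this bounds the approximation, estimation and discretization errors together.

\subsection{Related works and comparison with existing literature}

\subsubsection*{Gaussian base.}
Minimax rates for SGMs over smoothness classes were obtained in \cite{oko,dou}, and asymptotic efficiency in parametric models in \cite{chewi}. For flow matching from a Gaussian base, statistical rates appear in \cite{gao,fukumizu,compact}; see \cite{chakraborty} for intrinsically low-dimensional data. These works treat specific classes of targets, and several also bound the approximation error of networks, which we do not. For a Gaussian base, Theorem~\ref{thm:base}(i) is close to the identity of \cite{song}. What is new is its validity for general bases, together with the converse.

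\subsubsection*{General bases and couplings.}
The results of \cite{gcd24,gcd26} take the drift error as given. Sampling from non-Gaussian sources is analyzed in \cite{zhou}, and Student bases are proposed in \cite{pandey} for heavy-tailed data. Bridge models are studied in \cite{liu} by parametric asymptotics, and \cite{guan} gives coupling-sensitive upper bounds for a smoothed flow matching model. The drift of the Schr\"odinger bridge is estimated, with early stopping, in \cite{pooladian}. To our knowledge, neither the minimax drift error for arbitrary couplings nor the exponential-moment threshold was known.

\subsubsection*{Techniques.}
The entropy identity behind Lemma~\ref{lem:rev} goes back to F\"ollmer \cite{follmer}. Treating the two halves of the time interval in opposite directions is an idea from \cite{gcd24}. The closest antecedent of Theorem~\ref{thm:stab} is the contraction estimate for the Markovian projection in \cite{gcd25}, which was developed for iterative Markovian fitting under log-concavity conditions. The final step of Theorem~\ref{thm:oracle}(i) is the classical argument of \cite{barron,zhang}. Part (ii) uses Vovk's aggregating algorithm \cite{vovk}, and the link between mixability and domination by the KL divergence is known for finite outcome spaces \cite{vanerven}.

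\subsection{The proposed methodology}
The forward drift $\beta^\pi$ is singular at $t=1$, while the backward drift $\alpha^\pi$ is well behaved there. Time reversal exchanges the two errors, at the cost of the KL divergence between the terminal laws. The error $\cE_\pi$ is thus bounded by a KL term and two nonsingular regression errors. One is for $X_1$ at early times, and the other is for $X_0$ at late times.

Bounding both regression errors by Pinsker's inequality gives Theorem~\ref{thm:stab}. We then apply that theorem to exponential tilts of the data distribution. This controls exponential moments of the loss and shows that the loss is mixable, uniformly in $T$, which gives Theorem~\ref{thm:oracle}.

For Theorem~\ref{thm:coupling}, we estimate the two regressions from the empirical coupling. At distance $t$ from an endpoint, the bridge averages over a scale $\sqrt t$, so the error is $\min(1,n^{-1}t^{-k/2})$. Its time integral is of order $r_k(n)$. A single random perturbation of the coupling shows that these errors occur at all scales simultaneously.

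The heavy-tail obstruction has a different origin. A late position near a rare atom can be explained either by that atom or by a very distant starting point. The time for which these explanations compete is unbounded when $\mu$ has no exponential moment.

\section{Conclusion}
We have compared the statistical difficulty of DFM with that of estimating its target. A light-tailed base costs a constant factor, a heavy-tailed base can change the rate, and an unknown coupling costs an additive term $r_k(n)$. Several questions remain. Our targets have compact support, and we make no claim that the estimators can be computed efficiently. Theorem~\ref{thm:base} does not decide what happens on large balls when $\mu$ has only some exponential moments. It would also be useful to treat couplings computed from the whole dataset.

\appendix
\section{Postponed proofs}

\subsection{The Markovian projection}
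\begin{lemma}\label{lem:gir}
Let $\pi\in\Pi(\mu,\nu)$. The measure $\Q_\mu^{\beta^\pi}$ has marginals $p^\pi_t$ and generates $\nu$. For every drift $s$, initial law $\tilde\mu$ and $T<1$, the restrictions to $[0,T]$ satisfy
\[
\KL\big(\Q_\mu^{\beta^\pi}|_{[0,T]}\,\big|\,\Q^s_{\tilde\mu}|_{[0,T]}\big)=\KL(\mu|\tilde\mu)+\cE_\pi^T(s).
\]
In particular, \eqref{eq:gir} holds.
\end{lemma}
\begin{proof}
The map $\beta^\pi$ is a drift because $m^{1,\pi}$ is bounded. Weak existence, uniqueness and Girsanov's formula hold under linear growth \cite[Corollary 3.5.16 and Section 5.3]{ks}. The interpolant is an It\^o process with integrable drift $(X_1-X_t)/(1-t)$, so the mimicking theorem \cite[Corollary 3.7]{brunick} identifies the marginals. Girsanov's formula then gives the identity. Since $\int_0^1\E|\beta_t^\pi(X_t)|\dd t<\infty$, the paths of $\Q_\mu^{\beta^\pi}$ converge as $t\to1$, and the limit has law $\nu$. Letting $T\to1$ and applying the data processing inequality gives \eqref{eq:gir}.
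\end{proof}

\subsection{Preliminary results}
\begin{lemma}\label{lem:rev}
Write $p,\alpha,\beta$ for $p^\pi,\alpha^\pi,\beta^\pi$. Let $q_t$ be positive probability densities and $\hat\alpha$ a vector field, both smooth on $(0,1)\times\R^d$, with $-\partial_tq=\Delta q-\dv(\hat\alpha q)$. Put $s=2\nabla\log q-\hat\alpha$. For $0<\tau<T<1$,
\[
\frac14\int_\tau^T\|s_t-\beta_t\|_{p_t}^2\dd t\le\KL(p_T|q_T)+\frac14\int_\tau^T\|\hat\alpha_t-\alpha_t\|^2_{p_t}\dd t.
\]
\end{lemma}
\begin{proof}
We may assume that the right-hand side is finite. Fix $\lambda>0$ and put
\[
f=q/p,\qquad\Phi=-\log(\lambda+f),\qquad\vartheta=f/(\lambda+f),\qquad\delta=\hat\alpha-\alpha.
\]
By \eqref{eq:fp}, $s-\beta=2\nabla\log f-\delta$ and $-p\,\partial_tf=p\Delta f+p\,\beta\cdot\nabla f-\dv(\delta q)$. The chain rule gives
\[
-\partial_t(p\Phi)=\Delta(p\Phi)-\dv(\alpha p\Phi-\vartheta p\delta)-\tfrac14\,p\,\vartheta^2\big(|s-\beta|^2-|\delta|^2\big).
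\]
We have $|\Phi|\le C_\lambda\sqrt{1+f}$, so $\Phi$, $\alpha$ and $\delta$ are square integrable against $p\,\dd x\,\dd t$ on $[\tau,T]\times\R^d$. Hence $p\Phi$, $\alpha p\Phi$ and $\vartheta p\delta$ are integrable there. Integrate the identity against $\chi(x/L)$, where $\chi$ is a smooth cutoff, and let $L\to\infty$. The first two terms on the right disappear, and Fatou's lemma gives
\[
\frac14\int_\tau^T\|\vartheta(s_t-\beta_t)\|_{p_t}^2\dd t\le\int p_T\Phi_T-\int p_\tau\Phi_\tau+\frac14\int_\tau^T\|\delta_t\|_{p_t}^2\dd t .
\]
Now $\int p_T\Phi_T\le\KL(p_T|q_T)$, and $\int p_\tau\Phi_\tau\ge-\log(1+\lambda)$ by Jensen's inequality. We conclude by monotone convergence as $\lambda\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:pinsker}
Let $K(x|z)>0$ be a transition density, and let $\rho,\rho'$ be laws of $z$. Denote by $p,p'$ the resulting densities of $x$, and by $\rho_x,\rho_x'$ the posteriors. If $|\phi(x,z)|\le r(x)$ for all $z$, then
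\[
\int\Big|\int\phi(x,\cdot)\,\dd(\rho_x'-\rho_x)\Big|^2p'(x)\,\dd x\le2\,\KL(\rho'|\rho)\,\sup_z\int r(x)^2K(x|z)\,\dd x.
\]
\end{lemma}
\begin{proof}
We may assume that $f=\dd\rho'/\dd\rho$ exists. By Pinsker's inequality, the squared norm on the left is at most $2r(x)^2\KL(\rho'_x|\rho_x)$. Since $p'\log(p'/p)\ge p'-p$,
\[
p'(x)\KL(\rho_x'|\rho_x)=\int K(x|\cdot)f\log f\,\dd\rho-p'(x)\log\frac{p'(x)}{p(x)}\le\int K(x|\cdot)(f\log f-f+1)\,\dd\rho .
\]
The function $f\log f-f+1$ is nonnegative, and its $\rho$-integral is $\KL(\rho'|\rho)$. Multiply by $2r(x)^2$ and integrate in $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}
Put $e_i(t)=\|m_t^{i,\pi}-m_t^{i,\pi'}\|^2_{p_t^{\pi'}}$. Apply Lemma~\ref{lem:rev} to $\pi'$, with $q=p^\pi$ and $\hat\alpha=\alpha^\pi$. Data processing gives $\KL(p_T^{\pi'}|p_T^\pi)\le\KL(\pi'|\pi)$. So for every $\tau\in(0,1)$,
\begin{equation}\label{eq:split}
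\cE_{\pi'}(\beta^\pi)\le\KL(\pi'|\pi)+\frac{\tau}{4(1-\tau)}\sup_te_1(t)+\frac{1-\tau}{4\tau}\sup_te_0(t).
\end{equation}
This inequality uses neither H\ref{H1} nor H\ref{H2}. It now suffices to prove
\begin{equation}\label{eq:ei}
e_i(t)\le2R_i^2\,\KL(\pi'|\pi),\qquad i=0,1,
\end{equation}
where under H\ref{H2} we define $R_0=(\kappa-1)/R_1$. Indeed, the choice $\tau/(1-\tau)=R_0/R_1$ then gives the constant $1+R_0R_1=\kappa$.

We use Lemma~\ref{lem:pinsker}, with $K(\cdot|z)$ the density of $X_t$ given the datum. In both settings $\KL(\rho'|\rho)=\KL(\pi'|\pi)$. Taking $\phi=x_i$ proves \eqref{eq:ei} under H\ref{H1}, and also for $i=1$ under H\ref{H2}.

It remains to treat $i=0$ under H\ref{H2}. Let $\mu_{x,z}$ be the law of $X_0$ given $X_t=x$ and $X_1=z$. Let $\phi(x,z)$ be its mean, and put $M(x,z)=\int e^{2R_1|x_0|}\dd\mu_{x,z}$. The only term in $\log G_t$ that involves both $x_0$ and $x_1$ is $-x_0\cdot x_1/2$. So $\mu_{x,z'}$ is proportional to $e^{x_0\cdot(z-z')/2}\mu_{x,z}$, and $|z-z'|/2\le R_1$. By Jensen's inequality,
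\[
R_1|\phi(x,z')|\le\log\int e^{R_1|x_0|}\dd\mu_{x,z'}\le\log M(x,z)-\log\int e^{-R_1|x_0|}\dd\mu_{x,z}\le\tfrac32\log M(x,z).
\]
Thus $r(x)=\sup_{z'\in\B_{R_1}}|\phi(x,z')|$ is at most $\frac3{2R_1}\log(eM(x,z))$ for every $z\in\B_{R_1}$. The function $\log^2$ is concave on $[e,\infty)$, and $\E_zM(X_t,z)=\int e^{2R_1|x|}\dd\mu$. Therefore $\E_z[r(X_t)^2]\le R_0^2$, which proves \eqref{eq:ei}. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}
Let $\mathsf Z$ be the data space, namely $\B_{R_0}\times\B_{R_1}$ or $\B_{R_1}$. We index drifts and errors by the data law $\rho$ in place of $\pi$. For $T<1$, each loss $\ell_s^T$ is bounded on $\mathsf Z$.

\emph{Part (i).} Let $D(P,Q)=-2\log\int\sqrt{\dd P\,\dd Q}$ be the R\'enyi divergence of order $1/2$. It dominates $\Hel^2$, and Jensen's inequality gives $D(P,Q)\le\KL(P'|P)+\KL(P'|Q)$ for every $P'$. Write $\beta=\beta^\rho$, and let $D_T(s)$ be this divergence between $\Q_\mu^\beta$ and $\Q_\mu^s$ restricted to $[0,T]$. Continuity along increasing $\sigma$-fields and data processing \cite{renyi} give $\lim_{T\to1}D_T(s)\ge\Hel^2(\nu,\nu^s)$.

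Put $c=2(\kappa+1)$ and fix $s\in\cF$. Let $\rho'$ be the law proportional to $e^{-(\ell_s^T-\ell_\beta^T)/c}\rho$. By \eqref{eq:pyth} and Theorem~\ref{thm:stab},
\begin{align*}
-c\log\int e^{-(\ell_s^T-\ell_\beta^T)/c}\dd\rho&=\cE^T_{\rho'}(s)-\cE_{\rho'}^T(\beta)+c\,\KL(\rho'|\rho)\\
&\ge\cE^T_{\rho'}(s)+\cE_{\rho'}^T(\beta)+2\KL(\rho'|\rho)\ \ge\ D_T(s).
\end{align*}
For the last inequality, take for $P'$ the Markovian projection associated with $\rho'$ and apply Lemma~\ref{lem:gir}. Its initial law $\mu'$ satisfies $\KL(\mu'|\mu)\le\KL(\rho'|\rho)$.

Set $\Gamma_T=\max_{s\in\cF}\{D_T(s)-L_n^T(s)+L_n^T(\beta)\}$. By independence, $\E e^{n\Gamma_T/c}\le|\cF|$, so $\E\Gamma_T\le c\log|\cF|/n$. Fix $s^*\in\cF$ and put $V_T=\Gamma_T+L_n^T(s^*)-L_n^T(\beta)$. Then
\[
V_T\ge0,\qquad V_T\ge D_T(\hat s)-[L_n^T(\hat s)-L_n^T(s^*)],\qquad\E V_T\le\cE_\rho(s^*)+\frac{c\log|\cF|}n .
\]
Fatou's lemma as $T\to1$ proves (i).

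\emph{Part (ii).} We may assume $|\cF|\ge2$, and we put $\eta=\kappa\log|\cF|/(2n(n+1))$. By linear growth, we can choose $T<1$ such that, for all $z\in\mathsf Z$ and $s,s'\in\cF$,
\begin{equation}\label{eq:tail}
\frac14\int_T^1\E_z\Big[\big||s_t|^2-|s_t'|^2\big|(X_t)+2|s_t-s'_t|(X_t)\frac{|X_1-X_t|}{1-t}\Big]\dd t\le\eta .
\end{equation}
On $(T,1)$ we let $\bar s$ equal a fixed element of $\cF$. By \eqref{eq:tail}, its error on this interval exceeds that of any other element by at most $\eta$. We now work on $[0,T]$ and write $\ell_s$ for $\ell_s^T$.

We claim that the loss is \emph{mixable}. That is, for every positive probability vector $w$ on $\cF$ there is a drift $S(w)$ with
\begin{equation}\label{eq:mix}
\ell_{S(w)}(z)\le g_w(z):=-\kappa\log\sum_{s\in\cF}w_se^{-\ell_s(z)/\kappa}\qquad\text{for all }z\in\mathsf Z.
\end{equation}
Let $\varrho$ be a finitely supported law on $\mathsf Z$. Define weights $\bar w_s$ and probability measures $\varrho_s$ by $\bar w_s\varrho_s=w_se^{(g_w-\ell_s)/\kappa}\varrho$. Then $\sum_s\bar w_s\varrho_s=\varrho$, and
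\[
\int g_w\,\dd\varrho=\sum_s\bar w_s\Big[\int\ell_s\,\dd\varrho_s+\kappa\,\KL(\varrho_s|\varrho)\Big]+\kappa\,\KL(\bar w|w).
\]
By \eqref{eq:pyth} and Theorem~\ref{thm:stab}, the bracket is at least $\int\ell_{\beta^\varrho}\dd\varrho_s$. Hence $\int(\ell_{\beta^\varrho}-g_w)\dd\varrho\le0$.

The denoisers with values in $\B_{R_1}$ form a convex, weak-$*$ compact subset of $\mathrm L^\infty$, which contains the denoiser of $\beta^\varrho$. As a function of the denoiser $m$, the loss at $z$ is the integral of $|m-x_1|^2$ against a nonnegative integrable weight. It is therefore convex and weak-$*$ lower semicontinuous. The Kneser--Fan minimax theorem exchanges the minimum over $m$ with the supremum over $\varrho$, and \eqref{eq:mix} follows.

For $0\le i\le n$, let $w^i_s$ be proportional to $\exp(-\sum_{j\le i}\ell_s(Z_j)/\kappa)$. To ensure measurability, let $\tilde w^i$ be the first rational probability vector, in a fixed enumeration, with $\tilde w^i\ge e^{-\eta/\kappa}w^i$. Set $\bar s=\frac1{n+1}\sum_{i=0}^nS(\tilde w^i)$. Introduce an extra independent datum $Z_{n+1}$. The terms $g_{w^i}(Z_{i+1})$ telescope, so for every $s\in\cF$,
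\[
\sum_{i=0}^n\ell_{S(\tilde w^i)}(Z_{i+1})\le\sum_{i=0}^n\big(g_{w^i}(Z_{i+1})+\eta\big)\le\sum_{i=1}^{n+1}\ell_s(Z_i)+\kappa\log|\cF|+(n+1)\eta .
\]
Take expectations, and use \eqref{eq:pyth} and the convexity of $\cE^T_\rho$. Adding the interval $(T,1)$ gives $\E\,\cE_\rho(\bar s)\le\cE_\rho(s)+\kappa\log|\cF|/(n+1)+2\eta$, which is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:base}}\label{sec:base}
\emph{Part (i).} The lower bound follows from \eqref{eq:gir}. For the upper bound, take any estimator $\hat\nu$ and push it forward by the projection onto $\B_{R_1}$. This does not increase $\KL(\nu|\hat\nu)$. Then apply Theorem~\ref{thm:stab} to $\hat s=\beta^{\mu\otimes\hat\nu}$.

\emph{Two-point targets.} Fix $x_\star$ with $|x_\star|=R_1$, and let $\nu_\theta=(1-\theta)\delta_0+\theta\delta_{x_\star}$. Laplace's add-one estimator gives $\cK_n(\cN_\star)\le1/n$. With $u=t/(1-t)$,
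\[
X_t/(1-t)=X_0+uX_1+\sqrt{2u}\,\xi,\qquad\dd u=\dd t/(1-t)^2.
\]
Let $f_u$ be the density of $X_0+\sqrt{2u}\,\xi$, and put $g_u=f_u(\cdot-ux_\star)$ and $\Lambda_u=g_u/f_u$. In these variables, the marginal density and the true denoiser are
\[
p_\theta=(1-\theta)f_u+\theta g_u,\qquad m_\theta=x_\star\,\theta g_u/p_\theta .
\]
A denoiser $\hat m$ has error $\frac14\int_0^\infty\|\hat m-m_\theta\|^2_{p_\theta}\dd u$. For $n\ge2$, we have $|m_{1/n}|\ge R_1/2$ on $\{\Lambda_u\ge n\}$, so
\begin{equation}\label{eq:J}
J_n:=\cE_{\mu\otimes\delta_0}(\beta^{\mu\otimes\nu_{1/n}})=\frac14\int_0^\infty\|m_{1/n}\|_{f_u}^2\dd u\ge\frac{R_1^2}{16}\int_0^\infty\!\!\int_{\{\Lambda_u\ge n\}}f_u\,\dd y\,\dd u .
\end{equation}
We take $\gamma_n=\min(J_n,1)/32$, which is positive.

The all-zero sample has probability $1$ under $\nu_0$ and at least $1/4$ under $\nu_{1/n}$. Moreover $p_{1/n}\ge f_u/2$. Let $\hat m$ be the denoiser returned on that sample. One of the two risks is at least
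\[
\frac1{32}\max\Big\{\int\|\hat m\|_{f_u}^2\dd u,\ \int\|\hat m-m_{1/n}\|_{f_u}^2\dd u\Big\}\ge\frac{J_n}{32}.
\]
Hence $\Rind_n(\mu,\cN_\star)\ge\gamma_n$.

\emph{The empirical risk minimizer.} Let $\nu=\nu_{1/n}$ and $\tilde\nu=(1-\gamma_n)\delta_0+\gamma_n\delta_{x'}$, where $x'\notin\{0,x_\star\}$. Apply \eqref{eq:split} with $\pi'=\mu\otimes\delta_0$ and $\pi=\mu\otimes\tilde\nu$. Here $\KL(\pi'|\pi)\le2\gamma_n$ and $e_1\le|x'|^2$. Also $e_0\le6\int|x|^2\dd\mu$, by Jensen's inequality and $p^{\pi'}\le2p^\pi$. Choosing first $\tau$ close to $1$ and then $x'$ close to $0$, we get
\[
\cE_{\mu\otimes\delta_0}(\beta^{\mu\otimes\tilde\nu})\le3\gamma_n<J_n .
\]
On the all-zero sample, $L_n^T(s)=\cE^T_{\mu\otimes\delta_0}(s)$. So the minimizer over $\{\beta^{\mu\otimes\nu},\beta^{\mu\otimes\tilde\nu}\}$ is the second drift. It generates $\tilde\nu$, and $\Hel^2(\nu,\tilde\nu)\ge\gamma_n$.

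\emph{End of part (ii).} Since $\mu$ has no exponential moment, there are points $y_j$ with $L_j=|y_j|\to\infty$ and $\log\mu(\B(y_j,1))=o(L_j)$. Passing to a subsequence, we may assume that $y_j/L_j$ converges to a unit vector $v$. We set $x_\star=R_1v$.

Suppose that $n\gamma_n$ is bounded, and let $P_u$ be the law with density $g_u$. Taking $n=2^l$ in \eqref{eq:J}, we find constants $C$ and $l_0$ such that
\begin{equation}\label{eq:shell}
\int_0^\infty P_u(2^l\le\Lambda_u<2^{l+1})\,\dd u\le C\qquad\text{for all }l\ge l_0 .
\end{equation}
As $u\to\infty$, the ball $\B(ux_\star,uR_1/2)$ has mass tending to $1$ under $g_u$ and to $0$ under $f_u$. It follows that $P_u(\Lambda_u<2^{l_0})\to0$.

Fix $\epsilon\in(0,1)$ and consider $u\in[L_j/R_1,(1+\epsilon)L_j/R_1]$. Uniformly in these $u$, the event $|y-ux_\star|\le\epsilon L_j$ has $P_u$-probability tending to $1$. On this event, for large $j$, the point $y$ is within $4\epsilon L_j$ of every point of $\B(y_j,1)$. Since $g_u\le(4\pi u)^{-d/2}$, we then have
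\[
\log\Lambda_u(y)\le-\log\mu(\B(y_j,1))+\frac{(4\epsilon L_j)^2}{4u}\le5\epsilon^2R_1L_j .
\]
Summing \eqref{eq:shell} over $l_0\le l\le8\epsilon^2R_1L_j$ gives
\[
\frac{\epsilon L_j}{2R_1}\le C(8\epsilon^2R_1L_j+1)
\]
for all large $j$. This is impossible when $\epsilon$ is small. Hence $\sup_nn\gamma_n=\infty$.

\emph{Part (iii).} Let $u$ be large and $y\in\B(ux_\star,\sqrt u)$. Then $g_u(y)\gtrsim u^{-d/2}$. Also $f_u(y)\asymp u^{-d-a}$, because the density of $\mu$ is bounded and $|\sqrt{2u}\,\xi|\le uR_1/2$ outside an event of exponentially small probability. Hence $\Lambda_u\ge n$ on this ball once $u\ge u_n:=Cn^{2/(2a+d)}$. By \eqref{eq:J},
\[
J_n\gtrsim\int_{u_n}^\infty u^{-a-d/2}\dd u\asymp n^{-1+2/(2a+d)} .
\]
This completes the proof. \qed

\begin{proof}[Proof of Remark \ref{rem:sharp}]
The upper bound follows as in part (i), using Theorem~\ref{thm:stab} under H\ref{H1}. For optimality, we may assume $R_0R_1\ge4$. Let $d=1$, $x_\star=R_1$, and let $\mu$ be uniform on $[-R_0,R_0]$. For $u\le R_0/(4R_1)$ and $|y|\le R_0/4$, both $f_u(y)$ and $g_u(y)$ lie in $[1/(4R_0),1/(2R_0)]$. On this region $p_\theta\ge1/(4R_0)$ and $\partial_\theta m_\theta=R_1f_ug_u/p_\theta^2\ge R_1/2$. The samples under $\theta=1/2$ and $\theta=1/2+1/(4\sqrt n)$ are within total variation $1/2$. Le Cam's two-point bound gives $\Rind_n(\mu,\cN_\star)\ge cR_0R_1/n$ for a universal $c>0$, whereas $\cK_n(\cN_\star)\le1/n$.
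\end{proof}

\subsection{Proof of Theorem \ref{thm:coupling}}
\emph{Part (i).} For the lower bound, restrict to independent couplings and use \eqref{eq:gir}. The first coordinates of the data are then independent noise, which can be averaged out by convexity of the KL divergence.

For the upper bound, let $\hat\pi$ be the empirical measure of the pairs. Write $\hat p,\hat m^i,\hat\alpha,\hat\beta$ for the objects associated with $\hat\pi$, and $p,m^i,\alpha,\beta$ for those associated with $\pi$. We have
\[
p_t(\hat m^i_t-m^i_t)=(\hat p_t\hat m^i_t-p_tm_t^i)-\hat m_t^i(\hat p_t-p_t).
\]
The two differences on the right are centered empirical means of $x_iG_t$ and of $G_t$. Since $|\hat m^i|\le R$,
\[
p_t(x)^2\,\E|\hat m_t^i(x)-m_t^i(x)|^2\le\frac{4R^2}n\int G_t(x|\cdot)^2\dd\pi\le\frac{4R^2}n\,p_t(x)\sup_{\operatorname{supp}\pi}G_t(x|\cdot).
\]
For $t\le1/2$, the centers $(1-t)x_0+tx_1$ lie in at most $At^{-k/2}$ balls of radius $(1+2R)\sqrt t$. Hence $\int\sup_{\operatorname{supp}\pi}G_t(x|\cdot)\,\dd x\lesssim t^{-k/2}$. The same holds for $t\ge1/2$ with $1-t$ in place of $t$. Therefore
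\begin{equation}\label{eq:reg}
\E\int_0^1\|\hat m_t^i-m_t^i\|_{p_t}^2\dd t\lesssim\int_0^{1/2}\min\Big(1,\frac1{nt^{k/2}}\Big)\dd t\lesssim r_k(n).
\end{equation}

Let $\hat\nu$ be any estimator of $\nu$. Solve $\dd Y_u=\hat\alpha_{1-u}(Y_u)\dd u+\sqrt2\,\dd W_u$ with $Y_0\sim\hat\nu$, and let $q_t$ be the density of $Y_{1-t}$. It is smooth and positive for $0<t<1$, by parabolic regularity and the strong maximum principle. Define $\hat s$ by clipping the map equal to
\[
\hat\beta_t\quad\text{for }0<t\le1/2,\qquad\quad2\nabla\log q_t-\hat\alpha_t\quad\text{for }t>1/2.
\]
Lemma~\ref{lem:gir}, applied to the coupling with its coordinates exchanged, gives
\[
\KL(p_T|q_T)\le\KL(\nu|\hat\nu)+\frac14\int_T^1\|\hat\alpha_t-\alpha_t\|^2_{p_t}\dd t .
\]
Insert this in Lemma~\ref{lem:rev} with $\tau=1/2$ and let $T\to1$. For every realization of the data,
\[
\cE_\pi(\hat s)\le\KL(\nu|\hat\nu)+\int_0^{1/2}\|\hat m_t^1-m_t^1\|^2_{p_t}\dd t+\int_{1/2}^1\|\hat m_t^0-m_t^0\|^2_{p_t}\dd t .
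\]
Together with \eqref{eq:reg}, this proves (i).

\emph{Part (ii).} Fix $\nu\in\cN$ that is not a Dirac mass. By (i), it suffices to show $\Rpair_n(\mu,\{\nu\})\gtrsim r_k(n)$ for large $n$. Let $\bar x$ be the mean of $\nu$. Choose a unit vector $v$ such that $\phi(x)=v\cdot(x-\bar x)/(4R)$ has $\int\phi^2\dd\nu>0$. Then $\int\phi\,\dd\nu=0$ and $|\phi|\le1/2$ on $\B_R$.

The measure $\mu$ has no atoms. Choose two balls $S,S'$ at positive distance with $0<b:=\mu(S)\le\mu(S')$. With $r=(A/n)^{1/k}$, the set $S\cap\operatorname{supp}\mu$ splits into at most $n$ pieces of diameter at most $2r$. Cut each piece into as many cells of mass $b/(2n)$ as possible. The remainders have total mass at most $b/2$, so we obtain at least $n$ cells $S_1,\dots,S_n$. Choose disjoint sets $S_1',\dots,S_n'\subset S'$ of the same mass, and put $\psi_j=\mathbf 1_{S_j}-\mathbf 1_{S_j'}$. For $\sigma$ uniform on $\{-1,1\}^n$, let
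\[
\pi_\sigma=\Big(1+\sum_{j=1}^n\sigma_j\psi_j(x_0)\phi(x_1)\Big)\,\mu\otimes\nu\in\Pi(\mu,\nu).
\]
The bound $\mu(\B(x,r))\le Ar^k$ gives $p_t^{\pi_\sigma}\lesssim t^{(k-d)/2}$ for $t\le1/2$.

Call $j$ \emph{unobserved} if no datum has its first coordinate in $S_j\cup S_j'$. Since $b\le1/2$, this has probability at least $1/2$. The likelihood does not involve the unobserved signs. So they are independent and uniform, given the data and the other signs.

Let $\hat m$ be the denoiser of a clipped estimator, and put $y=\phi(\hat m_t(x))\in[-1/2,1/2]$. Since $\phi$ is affine,
\[
p_t^{\pi_\sigma}(x)\big(y-\phi(m_t^{1,\pi_\sigma}(x))\big)=\int(y-\phi(x_1))\,G_t(x|\cdot)\,\dd\pi_\sigma=c_0+\sum_j\sigma_jc_j .
\]
The coefficients depend only on $t$, $x$ and the data, and for $j\ge1$,
\[
c_j=\iint\psi_j(x_0)\,\phi(x_1)(y-\phi(x_1))\,G_t(x|x_0,x_1)\,\dd\mu(x_0)\,\dd\nu(x_1).
\]
Square this identity, divide by $p_t^{\pi_\sigma}$, and average over the unobserved signs. The cross terms vanish, so
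\begin{equation}\label{eq:lb}
\E\,\cE_{\pi_\sigma}(\hat s)\gtrsim\E\sum_{j\text{ unobserved}}\int_0^{1/2}t^{(d-k)/2}\int c_j^2\,\dd x\,\dd t .
\end{equation}

Fix a point $a_j\in S_j$, and let $r^2\le t\le1/2$ and $x\in\B(a_j,\sqrt t)$. For $x_0\in S_j$ we have $|x-(1-t)x_0|\lesssim\sqrt t$. Hence, uniformly in $x_1\in\B_R$,
\[
G_t(x|x_0,x_1)=G_t(x|x_0,0)\,(1+O(\sqrt t)),\qquad G_t(x|x_0,0)\gtrsim t^{-d/2}.
\]
For $x_0\in S_j'$ we have $G_t\lesssim t^{-d/2}e^{-c/t}$ for some $c>0$. Finally, $\int\phi(y-\phi)\dd\nu=-\int\phi^2\dd\nu$, whatever the value of $y$. So there is $t_*>0$, independent of $n$, such that $|c_j|\gtrsim n^{-1}t^{-d/2}$ on $\B(a_j,\sqrt t)$ for $r^2\le t\le t_*$. By \eqref{eq:lb}, for large $n$,
\[
\E\,\cE_{\pi_\sigma}(\hat s)\gtrsim\int_{r^2}^{t_*}\frac{\dd t}{nt^{k/2}}\gtrsim r_k(n).
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:euler}}
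All constants in this proof are universal. Fix $U$, and put $h_j=t_{j+1}-t_j$ and $\Delta_j=X_{t_{j+1}}-X_{t_j}$. Define
\begin{align*}
F_j&=\E\,\KL\big(\operatorname{Law}(\Delta_j|X_{t_j})\,\big|\,\mathrm N(h_j\beta_{t_j}(X_{t_j}),2h_j\operatorname{Id})\big),\\
B_j&=\E\,\KL\big(\operatorname{Law}(-\Delta_j|X_{t_{j+1}})\,\big|\,\mathrm N(h_j\alpha_{t_{j+1}}(X_{t_{j+1}}),2h_j\operatorname{Id})\big).
\end{align*}
In each line the two laws have the same mean. The Markov chain with the same consecutive two-time marginals as $(X_{t_j})_j$ ends at $\nu$. Its KL divergence from the Euler chain is $\sum_jF_j+\frac14\sum_jh_j\|s_{t_j}-\beta_{t_j}\|^2_{p_{t_j}}$, with $s_0$ replaced by $0$. Averaging over $U$ and using convexity gives
\[
\KL(\nu|\nu^{s,h})\le\cE_\pi(s)+hR^2+\E_U\sum_jF_j .
\]

Let $j<N/2$. Given $X_{t_j}$, the vector $(\Delta_j-h_j\beta_{t_j})/\sqrt{2h_j}$ is distributed as $\zeta+\sqrt{1-\epsilon}\,\xi$. Here $\epsilon=h_j/(1-t_j)\le2h$, and $\zeta$ is centered with $|\zeta|^2\le8hR^2$. Let $\zeta'$ be an independent copy of $\zeta$. The bound $\KL\le\log(1+\chi^2)$, a Gaussian integral and Hoeffding's lemma bound the conditional divergence by
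\[
-\frac d2\log(1-\epsilon^2)+\log\E\,e^{\zeta\cdot\zeta'/(1-\epsilon^2)}\lesssim h^2(d+R^4).
\]
So $F_j\lesssim h^2(d+R^4)$ for $j<N/2$. By symmetry, the same bound holds for $B_j$ when $j\ge N/2$.

Let $H(t)$ be the differential entropy of $X_t$, and put $\mathsf a(t)=\|\alpha_t\|^2_{p_t}$ and $\mathsf b(t)=\|\beta_t\|_{p_t}^2$. By \eqref{eq:fp}, $H'=(\mathsf a-\mathsf b)/4$ on $(0,1)$. Writing $F_j$ and $B_j$ in terms of conditional entropies gives
\[
F_j-B_j=H(t_j)-H(t_{j+1})+\frac{h_j}4\big(\mathsf a(t_{j+1})-\mathsf b(t_j)\big).
\]
Sum over $j\ge N/2$ and average over $U$. The Riemann sums over $N/2\le j<N$ become $\int_{1/2}^1\mathsf a$ and $\int_{1/2-h}^{1-h}\mathsf b$. Moreover,
\[
H(t_{N/2})-H(1-h)\le\frac14\int_{1/2-h}^{1-h}\mathsf b-\frac14\int_{1/2}^{1-h}\mathsf a,
\]
and $\mathsf a\lesssim R^2+d$ on $[1/2,1]$. Hence
\[
\E_U\sum_{j\ge N/2}(F_j-B_j)\le H(1-h)-H(1)+Ch(R^2+d).
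\]

Finally, put $v=2h(1-h)$, and let $\nu_v$ be the density of $Y=X_1+\sqrt v\,\xi$. Then $X_{1-h}=Y+h(X_0-X_1)$, $-\nabla^2\log\nu_v\preceq\operatorname{Id}/v$ and $I(\nu_v)\le I(\nu)$. Taylor's formula and de Bruijn's identity give
\[
H(1-h)\le-\E\log\nu_v(X_{1-h})\le H(1)+\frac v2I(\nu)+2hR\sqrt{I(\nu)}+\frac{2h^2R^2}v .
\]
Combining the bounds proves the proposition. \qed

\end{document}
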